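# Who Pays for Fast Lanes? Paid Prioritization with Multi-Purchasing and Endogenous Fees under Logit Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a ban on throttling protects Internet users from paid prioritization once content providers (CPs) can change their subscription fees. We start from the multi-purchasing model of Naghizadeh, Joe-Wong and Chiang. We allow any number of subscriptions, add an independent logit taste shock to each, and let CPs choose lanes and fees simultaneously.

We first show that, when users differ only in these shocks, demand is log-concave in a CP's own fee for every gross substitutes valuation. With lanes fixed, a pure price equilibrium then exists, provided that ad-revenue per subscriber varies by no more than the scale of the shocks.

We next bound users' loss for every distribution of user types, every menu of fast lanes, and every equilibrium. The loss is at most the *attention rent* plus a market concentration term. The rent is the ad-revenue that CPs earn in the neutral market from being ranked above last place. The concentration term is $O(1/M)$ with $M$ CPs and bounded primitives. The first term is exact: with many identical CPs and lanes that cost at least what they are worth, a profit-maximizing ISP takes the whole rent from users in the limit. The second term cannot be dropped.

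## I. Introduction

A common compromise in the net neutrality debate lets an Internet service provider (ISP) sell fast lanes, but forbids her to slow down other traffic. The argument for it is simple: no service gets worse and some get better, so users should gain.

### A. The Debate over Who Pays

Naghizadeh, Joe-Wong and Chiang [1] formalize this argument for users who subscribe to several content providers (CPs) and give more attention to some than to others. Subscription fees are sunk, while both enjoyment and ad-revenue decline with a CP's rank in the user's order of consumption. They find that, without throttling, prioritization raises users' welfare. The only harm is to the ad-revenue of CPs who are demoted.

Their analysis holds subscription fees fixed. They point out that fast-lane charges may be passed on, and leave open whether users then need further protection [1, Sec. V-A].

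Two obstacles make this question hard. First, the classical existence theorem for price equilibrium [2] assumes that each user buys one product. With joint purchases, pure equilibria can fail to exist [3]. Second, a fast lane financed by a higher fee makes a CP better for his most attentive users and worse for his least attentive ones. It is therefore not an improvement to which monotone comparative statics could be applied.

### B. Our Contributions

We answer the question when each subscription carries an independent logit shock of scale $\sigma>0$, CPs choose lanes and fees simultaneously, and the ISP's access fee is fixed.

**An existence theorem for multi-purchase price competition** (Theorem 1). Suppose users share an arbitrary gross substitutes valuation and differ only in their shocks. Then each seller's demand is log-concave in his own price. A pure equilibrium exists if ad-revenue per subscriber varies by at most $\sigma$. We need neither symmetry nor a bound on market shares or bundle sizes. Without rank-dependent ad-revenue, existence also holds for normal shocks.

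**A bound on what users can lose** (Theorem 2 and Corollary 1). Let $W^0$ and $W$ be users' welfare in the neutral and prioritized markets. Let $A^0$ be the ad-revenue that CPs earn in the neutral market beyond what the same subscribers would bring at the lowest rank. For arbitrary user types, menus and equilibria,
$$W\;\ge\;W^0-A^0-(\text{a concentration term}).$$
With $M$ CPs and bounded primitives, the last term is $O(1/M)$.

**Sharpness** (Theorems 3 and 4). With many identical CPs, the ISP can take all of $A^0$ from users by selling an arbitrarily small improvement in quality of service (QoS). If lanes cost at least what they are worth, maximizing her profit leads to exactly this loss in the limit. In a concentrated market, even a free lane can hurt users when there are no ads. Neither loss occurs when users buy from one CP and differ only in their shocks.

**Paper organization:** Section II covers related work and Section III sets out the model. Section IV states and interprets the results. Section V discusses policy and limitations, and Section VI concludes. The appendix contains the proofs.

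## II. Related Work

Models of prioritization usually have two competing CPs and single-purchasing users [4], or CPs who do not compete for users [5]; see [6] for a survey. Gans [7] shows that CPs' prices can undo the effects of neutrality rules. In our model prices cannot undo the effect of a lane, because a sunk fee does not affect the order of consumption. That observation, and the rank-dependent utilities and revenues, come from [1].

Pricing with multi-purchasing has been studied in duopolies [3], [8], including recent work on business models and quality investment [9]. For a gross substitutes buyer whose valuation is known, Babaioff, Nisan and Paes Leme [10] characterize equilibrium prices by marginal contributions. Our example in Theorem 4 uses that logic. For heterogeneous buyers, existence is known under unit demand with log-concave tastes [2], and for mixed logit with segment shares below one half [11]. We know of no earlier existence theorem that covers all gross substitutes valuations with private taste shocks.

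Under unit demand, logit pricing is an aggregative game. This gives welfare comparisons [12] and links consumer surplus to the Herfindahl index [13]. We do not have that structure, and use two other tools. One is the closure theorem of Block and Savits from reliability theory [14]. The other adapts the Poisson concavity argument that Dughmi, Roughgarden and Yan [15] developed for matroid rank functions, using the tree structure of the second differences of substitutes valuations [16].

## III. Model

### A. The Stakeholders

**Users.** There is a unit mass of users, all connected to the ISP. Each has a type $x$ drawn from an arbitrary distribution, and values the content of $CP_j$ at $V_j(x)$, where $V_j$ is bounded and measurable. Each also has shocks $\sigma\varepsilon_1,\dots,\sigma\varepsilon_M$. The $\varepsilon_j$ are independent of $x$ and of each other, with $\Pr(\varepsilon_j\le t)=\exp(-e^{-t})$. A market is *single-type* if the $V_j$ do not depend on $x$.

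**CPs.** There are $M$ CPs. $CP_j$ sets a fee $S_j\in\mathbb R$, has cost $c_j\ge0$ per subscriber, and has ad-revenue rate $r_j\ge 0$.

**ISP.** The ISP offers each CP a finite menu of contracts $(d,p)$. A contract gives delay $d\in(0,d_0]$ at a charge $p\ge0$ per subscriber. *No throttling* means that every menu contains the default $(d_0,0)$. The market is *neutral* if the menus contain nothing else. The access fee is fixed, and we omit it from payoffs.

### B. The Utility Functions

There are $K$ ranks, with attention weights $1=\theta_1\ge\dots\ge\theta_K>0$ and advertising weights $1=\delta_1\ge\dots\ge\delta_K\ge0$.

**Users.** A user picks a bundle $B$ of at most $K$ CPs and assigns them distinct ranks $k(j)$, so as to maximize
$$\sum_{j\in B}\big[\theta_{k(j)}(V_j(x)-d_j)+\sigma\varepsilon_j-S_j\big].\tag{1}$$
Ties between rankings are broken uniformly at random. Users' welfare $W$ is the expected maximum of (1). The utilities of [1] correspond to $K=2$, $\sigma=0$ and Hotelling values $V_j(x)$.

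**CPs.** A subscriber who ranks $CP_j$ in place $k$ brings him
$$S_j-c_j-p_j+r_j\delta_k=m_j+\alpha_j .$$
Here $m_j:=S_j-c_j-p_j+r_j\delta_K$ is his *margin*, and $\alpha_j:=r_j(\delta_k-\delta_K)$ is his *attention premium*. Premia lie in $[0,R]$, where $R:=(1-\delta_K)\max_j r_j$. His demand and profit are
$$n_j=\Pr(j\in B),\qquad \pi_j=\mathbb E\big[(m_j+\alpha_j)\mathbf 1\{j\in B\}\big].$$

**ISP.** Her profit from prioritization is $\Pi=\mathbb E\sum_{j\in B}(p_j-C(d_j))$, where $C(d)$ is the cost of a lane per subscriber and $C(d_0)=0$.

### C. Market Equilibrium

Decisions are made in three steps.

- The ISP posts the menus.
- The CPs simultaneously choose a contract and a fee each.
- Users choose bundles and rankings.

An *equilibrium* is a Nash equilibrium, possibly mixed, of the second step. One exists for all menus (Appendix C). A superscript $0$ refers to an equilibrium of the neutral market.

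## IV. Prioritization with Endogenous Fees

### A. Price Equilibrium with Multi-Purchasing

Our first result applies beyond (1). Let $v$ map bundles to $\mathbb R\cup\{-\infty\}$, with $v(\emptyset)=0$ and finite values on singletons. We call $v$ *gross substitutes* if, for all bundles $B,B'$ of finite value and all $j\in B\setminus B'$, there is $J\subseteq B'\setminus B$ with $|J|\le 1$ such that
$$v(B)+v(B')\le v(B-j+J)+v(B'+j-J).\tag{2}$$
This is the exchange form of the usual condition [17]. For fixed type and delays, the content value of a bundle under its best ranking in (1) satisfies (2).

**Theorem 1.** *Suppose users maximize $v(B)+\sum_{j\in B}(\sigma\varepsilon_j-S_j)$ for a common gross substitutes valuation $v$. Suppose $CP_j$ earns $m_j+\alpha_j(B)$ from a user who buys $B\ni j$, where $m_j$ is $S_j$ minus a constant and $\alpha_j(B)\in[0,R]$.*

1. *The demand $n_j$ is log-concave in $S_j$, and $n_j(1-n_j)\le\sigma\,|\partial n_j/\partial S_j|\le n_j$.*
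2. *If $R\le\sigma$, a pure price equilibrium exists. The pure equilibria are exactly the solutions of the first-order conditions.*
3. *If $R=0$, every pure equilibrium has $\sigma\le m_j\le\sigma/(1-n_j)$. At most one has $n_j<2/3$ for all $j$.*
4. *If $R=0$ and the $\varepsilon_j$ are instead independent standard normal, then $1/n_j$ is convex in $S_j$ and a pure equilibrium exists.*

*Proof.* See Appendix D. ∎

**Remark 1.** The set of shocks at which a user buys $j$ is generally not convex, so the argument of [2] does not apply. We use the fact that adding $j$ to a bundle displaces at most one rival. As a result, the threshold that $\varepsilon_j$ must clear is no more dispersed than a single shock, however many rivals there are.

### B. The Incidence of Prioritization

We return to (1), with arbitrary types and arbitrary $R$. The *attention rent* of a neutral equilibrium is
$$A^0:=\mathbb E^0\sum_{j\in B}\alpha_j=\sum_{j,k}r_j(\delta_k-\delta_K)\,n^0_{jk},$$
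where $n^0_{jk}$ is the mass of users who rank $CP_j$ in place $k$.

Let $\omega$ denote a user's type together with the CPs' realized actions, and let $n_j(\omega)$ be demand given $\omega$. The *concentration* of an equilibrium is
$$H:=\mathbb E\sum_j h(n_j(\omega)),\qquad h(n):=\frac{n^2}{1-n}.$$
Define $\tilde H$ in the same way, replacing $n_j(\omega)$ by the demand $CP_j$ would have if he alone switched to the default contract with margin $\sigma$.

**Theorem 2.** *Take any neutral equilibrium, any menus without throttling, and any equilibrium under those menus.*

1. *In every market,*
$$W\ge W^0-A^0-(2\sigma+R)\,(H^0+H+\tilde H).$$
2. *If the market is single-type and both equilibria are pure,*
$$W\ge W^0-A^0-(3\sigma+2R)\,(H^0+H).$$

*Proof.* See Appendices E and F. ∎

The constants do not depend on $M$, $K$, the attention weights, or the speeds and prices of the lanes.

### C. Interpretation and Implications

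#### 1) Markets with many CPs

**Corollary 1.** *Fix $K$, $\sigma$ and a bound $L$ on all $|V_j(x)|$, $c_j$, $r_j$ and on $d_0$. There are constants $M_0$ and $c_*$, depending only on $(K,\sigma,L)$, such that for $M\ge M_0$ all the equilibria in Theorem 2 satisfy*
$$W\ge W^0-A^0-c_*/M.$$
*For such $M$, the neutral market has a pure equilibrium.*

**Interpretation:** A small CP without ads earns about $\sigma$ per subscriber. This is also about what he adds to users' welfare, so he buys a lane only if it helps users. The main step in the proof shows that such individual choices cannot add up to a substantial collective loss. A CP with ads also values a lane because it moves him up the ranking, and this gain comes at other CPs' expense.

**Takeaway:** With many CPs and no rank-dependent ad-revenue, no throttling protects users up to $O(1/M)$, however fees adjust.

#### 2) The ISP can take the whole rent

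**Theorem 3.** *Consider a single-type market with $M$ identical CPs, $K\ge2$ and $\theta_1>\dots>\theta_K$. Suppose $C$ is continuous at $d_0$ and $C(d)\ge d_0-d$. Let $A^*:=r\sum_k(\delta_k-\delta_K)$. For large $M$ a symmetric pure neutral equilibrium exists, and we take it as the benchmark. As $M\to\infty$ with the other parameters fixed:*

1. *$A^0\to A^*$.*
2. *Fix any $\eta\in(0,d_0)$. For large $M$, if the lane $(d_0-\eta,\,A^*/K)$ is the only alternative to the default, there is a pure equilibrium in which all CPs buy it.*
3. *The supremum of $\Pi$ over menus without throttling and their equilibria tends to $A^*$. Along any sequence of these with $\Pi\to A^*$, we have $W^0-W\to A^*$.*

**Interpretation:** If all rivals are slightly faster, a CP on the default lane is ranked last by his subscribers. A lower fee cannot change this. He is therefore willing to pay his average attention premium for the lane. When all CPs buy it, the rankings are as before, and the charge is added to every subscription fee.

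**Takeaway:** With fixed fees, competition for attention harms only CPs [1]. With endogenous fees, its entire cost can fall on users.

#### 3) Single vs. multi-purchasing

**Theorem 4.** *Consider pure equilibria of single-type markets without throttling.*

1. *If $K=1$, then $W\ge W^0$ for all menus.*
2. *There is a market with $K=2$, $M=3$ and no ads in which giving one CP a free fast lane yields $\liminf_{\sigma\to0}(W^0-W)\ge2$.*

**Interpretation:** Part 1 follows from a standard aggregative-game argument (cf. [12]) and is included for contrast. In part 2, the lane moves a CP from second to first place. He stops competing with a low-quality CP for second place, and the resulting fees take more than the gain in quality.

**Takeaway:** Under multi-purchasing, neither the rent term nor the concentration term in Theorem 2 can be removed.

## V. Discussion

### A. Policy and Practical Implications

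*What protection do users need?* With many CPs, no throttling together with a reduction of $A^0$ in the access fee protects users up to $O(1/M)$. By Theorem 3, no smaller multiple of $A^0$ works in all such markets. A regulator can compute $A^0$ from the neutral market, without knowing the ISP's costs or offers.

*How large is the rent?* For $K=2$, it is $1-\delta_2$ times the ad-revenue from primary users. The calibration in [1] uses $\delta_2=0.5$ and monthly ad-revenue of 2.27 dollars per viewer. If we read this as the revenue from a primary user, the rent is at most 1.14 dollars per user per month. This figure leaves out the concentration term, which is large in a market with only six CPs.

### B. Model Extensions and Future Directions

The logit shock is an addition to [1], and it is not discounted by rank. If it is small relative to the differences between types, CPs become local monopolists and the concentration term is large. Our bound is therefore not informative in the pure Hotelling limit.

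We also assume that a CP does not observe rivals' lanes before setting his fee. Observable lanes, an endogenous access fee, and uniqueness without the $2/3$ bound remain open.

## VI. Conclusion

With logit shocks and a common gross substitutes valuation, multi-purchase demand is log-concave in own price, and pure price equilibria exist when attention premia are at most $\sigma$. In the attention model with logit shocks, a no-throttling rule limits users' loss to the attention rent plus a concentration term. In large symmetric markets, the ISP can take the whole rent from users with almost no investment.

## Appendix

We measure money in units of $\sigma$, so that $\sigma=1$, except in the proof of Theorem 4(2).

### A. Users' choice of bundles

Consider a valuation given by a maximum-weight assignment of the items of $B$ to distinct ranks. It satisfies (2). To see this, superimpose optimal assignments for $B$ and $B'$, and follow the alternating path that starts at $j$. The path ends either at a rank or at an item of $B'\setminus B$. Swapping edges along it preserves the total weight and gives (2).

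Now let $v$ be any gross substitutes valuation, and put $u_j(B):=v(B)+\sum_{i\in B-j}(\varepsilon_i-S_i)$. Define
$$\tau_j:=\max_{B\not\ni j}u_j(B)-\max_{B\ni j}u_j(B),\qquad X_j:=e^{-\tau_j-S_j}.$$
The two maximizers, $B^-\not\ni j$ and $B^+\ni j$, are almost surely unique. They do not depend on $\varepsilon_j$ or $S_j$. The user buys $B^+$ if $\varepsilon_j>\tau_j+S_j$, and $B^-$ otherwise. Hence $n_j=\mathbb E[1-e^{-X_j}]$.

**Lemma 1.** *When the maximizers are unique, $B^-=B^+-j+J$ with $|J|\le1$. Consequently:*

1. *$\tau_j$ is nondecreasing in $\varepsilon_{-j}$, and is 1-Lipschitz in both the maximum norm and the Euclidean norm.*
2. *Making an additional item available does not reduce the size of the optimal bundle.*

*In addition, $X_j\le e^{v(\{j\})-S_j}$.*

*Proof.* Apply (2) to $B^+$, $B^-$ and $j$. The additive terms cancel, so
$$u_j(B^+-j+J)+u_j(B^-+j-J)\ge u_j(B^-)+u_j(B^+).$$
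Thus $B^+-j+J$ is optimal among bundles without $j$, and it equals $B^-$. This gives item 2.

The function $\tau_j$ is continuous and piecewise linear, and its gradient is almost everywhere the indicator vector of $J$. This gives item 1.

Finally, (2) with $B'=\emptyset$ gives $v(B^+)\le v(B^+-j)+v(\{j\})$. Hence $\tau_j\ge-v(\{j\})$. ∎

### B. The shape of demand

Drop the index $j$, and put $D:=\mathbb E[Xe^{-X}]$ and $Q:=\mathbb E[X^2e^{-X}]$. Then $\partial n/\partial S=-D$ and $\partial^2n/\partial S^2=D-Q$.

**Lemma 2.** *For a fixed gross substitutes valuation and fixed rival fees, $n$ is log-concave in $S$, and*
$$n(1-n)\le D\le n,\qquad \mathbb EX\le\frac n{1-n},\qquad Q\ge D\Big(1-\frac Dn\Big).$$

*Proof. Step 1.* Let $G(y):=\Pr(X>y)$. We show that $-\log G(y)/y$ is nondecreasing, following the idea of [14].

The variables $E_i:=e^{-\varepsilon_i}$, $i\ne j$, are independent unit exponentials. For $q\ge1$ and any bounded nondecreasing $f\ge0$,
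$$\|f(E)\|_q\le\mathbb Ef(qE).\tag{3}$$
In one dimension, both sides equal $e^{-a/q}$ when $f$ is the indicator of $(a,\infty)$, $a\ge0$. A general $f$ is an integral of such indicators, so Minkowski's inequality gives (3). Applying the one-dimensional case to one coordinate at a time gives (3) in any dimension.

By Lemma 1, $X$ is nondecreasing in $E$ and $X(qE)\le qX(E)$. Taking $f=\mathbf 1\{X>y\}$ yields $G(y)^{1/q}\le G(y/q)$, which is the claim.

*Step 2.* We have $n=\int_0^\infty e^{-y}G(y)\,dy$. Let $a=(1-n)/n$. The function $e^{-y}(G(y)-e^{-ay})$ has integral zero. By Step 1, it is first nonnegative and then nonpositive.

Integrating it against the decreasing function $1-y$ gives $D\ge n-n^2$. Integrating it against the increasing function $e^y$ gives $\mathbb EX\le1/a$. Also $D\le n$, since $ye^{-y}\le1-e^{-y}$.

*Step 3.* Let $\Psi(s):=\Pr(\tau<s)$. Step 1 with $S=0$ shows that $-e^s\log\Psi(s)$ is nonincreasing. So, almost everywhere on $\{\Psi>0\}$,
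$$(\log\Psi)'\ge-\log\Psi\ge1-\Psi.$$
Let $N(s):=\int_0^\infty\Psi(s+t)e^{-t}dt$, which lies in $(0,1]$. It is absolutely continuous, with $N'=N-\Psi$ almost everywhere. Hence
$$(\log N)'=1-\Psi/N\le1-\Psi.$$
Since $\log\Psi$ is nondecreasing, its increments are at least the integrals of its derivative. It follows that $\Psi/N$ is nondecreasing. Thus $(\log N)'$ is nonincreasing, and $N$ is log-concave.

A unit exponential is the product of a uniform variable and an independent Gamma(2) variable. Taking logarithms, $\varepsilon_j$ is distributed as a unit exponential plus an independent variable $Z$ with the log-concave density $\exp(-2z-e^{-z})$. Therefore $n=\mathbb EN(Z-S)$. Convolutions of log-concave functions are log-concave [18], so $n$ is log-concave in $S$. This says that $n(D-Q)\le D^2$, which is the last inequality. ∎

### C. CPs' best responses

Fix a CP's contract and any mixed strategies of his rivals. In this section $n$, $D$ and $Q$ are averaged over $\omega$. Let $\alpha$ be his expected premium in $B^+$, which does not depend on his own fee or shock. His profit at margin $m$ is
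$$\pi(m)=\mathbb E[(m+\alpha)(1-e^{-X})].$$
By Lemma 1, $X\le e^{\Gamma_0-m}$ for a constant $\Gamma_0$. In model (1) we can take $\Gamma_0=\sup_{j,x}|V_j(x)|+\max_jr_j$. Put $I:=[1-R,\ \max\{\Gamma_0,3\}]$.

**Lemma 3.** *The function $\pi$ attains its maximum. At every stationary point:*

- *(a) $n/D-R\le m\le n/D$, and $m\in I$.*
- *(b) $|\pi-n|\le(1+R)\,\mathbb Eh(n(\omega))$.*
- *(c) $\pi''=n-2D-\mathbb E[(m+\alpha)X^2e^{-X}]$.*

*Proof.* The function $\pi$ is smooth, negative for $m<-R$, and positive for $m>0$. It tends to zero as $m\to\infty$, so it has a maximum. Stationarity means
$$n=\mathbb E[(m+\alpha)Xe^{-X}].\tag{4}$$
This gives the first part of (a), and then $m\ge1-R$ because $D\le n$. Since $1-e^{-y}\le e^y\cdot ye^{-y}$, we also have $m\le n/D\le\exp(e^{\Gamma_0-m})$. Hence $m\in I$. Differentiating $\pi$ twice and using (4) gives (c).

For (b), let $\psi(y):=1-e^{-y}-ye^{-y}\ge0$. By (4), $\pi-n=\mathbb E[(m+\alpha)\psi(X)]$. By Lemma 2, $\mathbb E\psi(X)=n-D\le\mathbb E\,n(\omega)^2$. Using (a),
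$$-R(n-D)\le\pi-n\le\frac{n^2}{D}-n+R(n-D).$$
The Cauchy–Schwarz inequality and Lemma 2 give
$$n^2\le\mathbb E\big[n(\omega)(1-n(\omega))\big]\;\mathbb E\frac{n(\omega)}{1-n(\omega)}\le D\,\big(n+\mathbb Eh(n(\omega))\big).$$
Together these prove (b). ∎

Payoffs are continuous in margins, and all best responses lie in the compact interval $I$. Since menus are finite, Glicksberg's theorem gives a mixed equilibrium.

### D. Proof of Theorem 1

*Part 1* is Lemma 2.

*Part 2.* At a stationary point, $m+\alpha\ge n/D-R\ge0$. Lemma 3(c) and Lemma 2 give
$$\pi''\le n-2D-\Big(\frac nD-R\Big)D\Big(1-\frac Dn\Big)=-D+RD\Big(1-\frac Dn\Big)<0.$$
So there is exactly one stationary point, and it is the best response. It lies in $I$ and is continuous in the rivals' margins, by the maximum theorem. Brouwer's theorem gives a pure equilibrium.

*Part 3.* The first-order condition is $m_j=\mu_j:=n_j/D_j$, so the bounds on $m_j$ follow from Lemma 2. In particular, $n_j<2/3$ implies $m_j<3$.

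Fix $j$, and put $b:=1-D/n$ and $w:=(n/D^2)\,Xe^{-X}(X-b)$. Lemma 2 gives $b\le n$ and $\mathbb Ew\ge0$. By Lemma 1, almost surely $\partial\log X/\partial m_j=-1$ and $\partial\log X/\partial m_i=\mathbf 1\{J=\{i\}\}$ for $i\ne j$. By dominated convergence, $\mu_j$ is continuously differentiable, with
$$\frac{\partial\mu_j}{\partial m_j}=-\mathbb Ew,\qquad\frac{\partial\mu_j}{\partial m_i}=\mathbb E\big[w\,\mathbf 1\{J=\{i\}\}\big].$$
By the implicit function theorem, the best response $\mathrm{BR}_j$ satisfies
$$\|\nabla \mathrm{BR}_j\|_1\le\frac{\mathbb E|w|}{1+\mathbb Ew}=\frac{\mathbb Ew+2\,\mathbb Ew^-}{1+\mathbb Ew}.$$
Since $X(b-X)\le b^2/4$ and $\mathbb Ee^{-X}=1-n$,
$$\mathbb Ew^-\le\frac{n(1-n)b^2}{4D^2}\le\frac{b^2}{4D}\le\frac{bn}{4D}=\frac{\mu_j-1}{4}.$$
Thus $\|\nabla\mathrm{BR}_j\|_1<1$ wherever $\mathrm{BR}_j<3$.

For $1<t<3$, compactness now shows that $m\mapsto(\min\{\mathrm{BR}_j(m_{-j}),t\})_j$ is a contraction of $[1,t]^M$ in the maximum norm. Two equilibria with all margins below 3 are fixed points of this map for some such $t$. They therefore coincide.

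*Part 4.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Z$ be standard normal. We use the following form of Gaussian isoperimetry [19]: an $\ell$-Lipschitz function of a standard normal vector is distributed as $T(Z)$ for some nondecreasing $\ell$-Lipschitz $T$.

Regard $n=\Pr(\tau-\varepsilon_j<s)$ as a function of $s=-S$, and write $n=\Phi(z)$. By Lemma 1, $\tau-\varepsilon_j$ is $\sqrt2$-Lipschitz, so
$$n'\ge\phi(z)/\sqrt2.\tag{5}$$
Also, $s-\tau$ is distributed as $\gamma=\gamma(Z)$ for a nonincreasing 1-Lipschitz function $\gamma$. Then
$$n=\mathbb E\Phi(\gamma),\qquad n'=\mathbb E\phi(\gamma),\qquad n''=-\mathbb E[\gamma\phi(\gamma)].$$
We claim that $nn''<2n'^2$. This is immediate if $\gamma\ge0$ everywhere. Two cases remain.

*Case 1: $\gamma(z_0)=0$ for some $z_0\ge-1/2$.* Then $|\gamma(Z)|\le|Z-z_0|$, so
$$2n'^2\ge2\big(\mathbb E\phi(Z-z_0)\big)^2=\frac{e^{-z_0^2/2}}{2\pi}>0.159\,e^{-z_0^2/2}.$$
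Let $P=\Pr(Z>z_0)$. We have $n''\le\phi(1)P$ and $n\le1-P/2$, so $nn''\le0.242\,P(1-P/2)$. If $z_0\ge0$, then $P\le\frac12e^{-z_0^2/2}$ and the claim follows. If $-1/2\le z_0<0$, then $nn''\le0.121<0.159\,e^{-1/8}$.

*Case 2: $\gamma(-1/2)<0$.* Then $\gamma(Z)\le(-\frac12-Z)^+$, so
$$n\le\tfrac12+\phi(0)\,\mathbb E(-\tfrac12-Z)^+<0.58.$$
Hence $z<0.21$. Under the probability measure with density $\phi(\gamma)/n'$, the variable $\gamma$ has mean $-n''/n'$, and $e^{\gamma^2/2}$ has mean $\phi(0)/n'$. Jensen's inequality and (5) give $(n''/n')^2\le z^2+\log2$.

By (5) again, it suffices to show that $z^2+\log2<2\rho(z)^2$, where $\rho=\phi/\Phi$. The function $\rho$ is decreasing, which gives:

| Range of $z$ | $z^2+\log 2$ is at most | $2\rho(z)^2$ is at least |
|---|---|---|
| $[0,\,0.21]$ | 0.74 | 0.89 |
| $[-0.7,\,0]$ | 1.19 | 1.27 |
| $[-1,\,-0.7]$ | 1.70 | 3.3 |

For $z<-1$, the inequality follows from $\rho(z)>|z|$. This proves the claim.

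The claim says that $1/n$ is strictly convex. At a stationary point of the profit $mn$ we have $m=n/n'$, and the second derivative is $-2n'+nn''/n'<0$. So best responses are unique and positive.

Suppose the rivals' margins are nonnegative. By Lemma 1, the profit at $m=1$ is at least its positive value when those margins are zero. The profit at $m>0$ is at most $m\Phi(\Gamma_0-m)$, which tends to zero. Best responses are therefore uniformly bounded, and Brouwer's theorem applies as in part 2. ∎

### E. From unilateral to joint changes

Fix a type $x$. The *offer* of $CP_j$ is the vector $g_j\in\mathbb R^K$ with entries $g_{jk}=\theta_k(V_j(x)-d_j)-S_j$. Let $W(g)$ be this type's expected utility under the profile $g$.

**Lemma 4.** *Let $g$ and $\tilde g$ be any two profiles. Let $n_j$ be the demand for $CP_j$ under $g$, and $\tilde n_j$ his demand under $(\tilde g_j,g_{-j})$. Then*
$$W(\tilde g)-W(g)\le\sum_j\Big[\frac{\tilde n_j}{1-\tilde n_j}-n_j+h(n_j)\Big].$$

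*Proof. Step 1: a market of clones.* There are $2M$ kinds of clones, one for each $g_j$ and one for each $\tilde g_j$. A *clone* is a kind together with a shock $t$. Its utility in rank $k$ is $t$ plus the $k$-th entry of its offer. Let $\Gamma$ bound the absolute values of all entries. Clones with $t\le-\Gamma$ add nothing, so we discard them.

For a finite multiset $\xi$ of clones, let $\mathcal V(\xi)$ be the largest utility obtained by assigning some of them to distinct ranks. Several clones of one kind may be used. The function $\mathcal V$ is nondecreasing. It satisfies (2), by Appendix A, once each clone is given a private dummy rank of value zero. In particular it is submodular.

Let $\Lambda_0$ put intensity $e^{-t}dt$ on each kind $g_j$, and let $\Lambda_1$ do the same on each kind $\tilde g_j$. Let $\xi_s$ be a Poisson process with the finite intensity $\Lambda_s=(1-s)\Lambda_0+s\Lambda_1$, and put $f(s):=\mathbb E\mathcal V(\xi_s)$.

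The largest point of a Poisson process with intensity $e^{-t}dt$ has the distribution of $\varepsilon_j$. So the top clones of each kind in $\xi_0$ and in $\xi_1$ reproduce the markets $g$ and $\tilde g$. In particular,
$$W(\tilde g)\le f(1).\tag{6}$$

*Step 2: $f$ is concave.* Write $\Delta_a\mathcal V(\xi)=\mathcal V(\xi+a)-\mathcal V(\xi)$ and $\nu=\Lambda_1-\Lambda_0$. We differentiate the series $f(s)=e^{-|\Lambda_s|}\sum_l\frac1{l!}\int\mathcal V\,d\Lambda_s^{\,l}$ term by term. This is allowed because $\mathcal V(\xi)$ is at most the sum of $t+\Gamma$ over its clones. The result is the standard pair of formulas [20, Ch. 19]
$$f'(s)=\mathbb E\int\Delta_a\mathcal V(\xi_s)\,\nu(da),\qquad f''(s)=\mathbb E\iint\Delta_a\Delta_{a'}\mathcal V(\xi_s)\,\nu(da)\,\nu(da').$$

Fix $\xi$ and put $\kappa(a,a'):=-\Delta_a\Delta_{a'}\mathcal V(\xi)\ge0$. Apply (2) to the bundles $\xi+a+a'$ and $\xi+a''$ and the item $a$. After rearranging,
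$$\kappa(a,a')\ge\min\{\kappa(a,a''),\kappa(a'',a')\}.$$
This also holds when labels coincide, because two clones with the same label are distinct items.

For each $y\ge0$, the relation $\kappa>y$ is therefore symmetric and transitive. On a finite set of labels, its indicator matrix consists of disjoint all-ones diagonal blocks and zeros, so it is positive semidefinite. Integrating over $y$ shows that $\kappa$ is a positive semidefinite kernel.

The kernel is continuous, and is bounded by $t+\Gamma$ for either of its arguments. Approximating $\nu$ by finitely supported measures gives $\iint\kappa\,d\nu\,d\nu\ge0$. Hence $f''\le0$, and
$$f(1)\le f(0)+f'(0).\tag{7}$$

*Step 3: bounding $f(0)$.* Let $X_j$ and $\tilde X_j$ be the variables of Appendix A for the offers $g_j$ and $\tilde g_j$, computed against the top clones of the kinds $g_i$, $i\ne j$, in $\xi_0$. They are independent of the clones of kind $g_j$.

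By submodularity, a clone $(g_j,t)$ adds at most $(t+\log X_j)^+$ to any collection that contains those top clones. Given $X_j$, the sum of these bounds over all clones of kind $g_j$ has mean
$$\int(t+\log X_j)^+e^{-t}dt=X_j.$$
The term of the top clone has mean $\int_0^{X_j}\frac{1-e^{-y}}y\,dy$, which is at least $1-e^{-X_j}$. Start from the top clones and add the others one at a time. This gives
$$f(0)\le W(g)+\sum_j(\mathbb EX_j-n_j).\tag{8}$$

*Step 4: bounding $f'(0)$.* The same use of submodularity gives
$$\mathbb E\int\Delta_a\mathcal V(\xi_0)\,\Lambda_1(da)\le\sum_j\mathbb E\tilde X_j.$$
For each kind, $\Delta_a\mathcal V(\xi_0)$ has the form $(t-\hat\tau)^+$ with $\hat\tau\ge-\Gamma$, and the added clone is bought when $t>\hat\tau$. Moreover,
$$\int(t-\hat\tau)^+e^{-t}dt=\int\mathbf 1\{t>\hat\tau\}\,e^{-t}dt.$$
Mecke's formula [20, Thm. 4.1] states that $\mathbb E\sum_{a\in\xi_0}\chi(a,\xi_0)=\mathbb E\int\chi(a,\xi_0+a)\,\Lambda_0(da)$ for measurable $\chi\ge0$. It shows that $\mathbb E\int\Delta_a\mathcal V(\xi_0)\,\Lambda_0(da)$ is the expected number of clones bought from $\xi_0$.

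Optimal bundles are almost surely unique in every subcollection of $\xi_0$. By Lemma 1, at least as many clones are bought from $\xi_0$ as from the top clones alone. The latter number has mean $\sum_jn_j$. Thus
$$f'(0)\le\sum_j(\mathbb E\tilde X_j-n_j).\tag{9}$$

Combine (6)–(9). Lemma 2 gives $\mathbb E\tilde X_j\le\tilde n_j/(1-\tilde n_j)$ and $\mathbb EX_j-n_j\le h(n_j)$, which completes the proof. ∎

### F. Proof of Theorem 2

Choose numbers $\tilde m_j>0$. Let $\tilde W$ be users' welfare when every $CP_j$ uses the default contract with margin $\tilde m_j$.

In that market, users could keep the bundles and rankings they choose in the neutral equilibrium. Also, $\mathbb E^0\sum_{j\in B}m_j^0=\sum_j\pi_j^0-A^0$. Therefore
$$W^0-\tilde W\le\mathbb E^0\sum_{j\in B}(\tilde m_j-m^0_j)=A^0+\sum_j(\tilde m_jn_j^0-\pi_j^0).$$
Almost every action played in an equilibrium is a best response, so Lemma 3(b) applies to it. This gives
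$$W^0-\tilde W\le A^0+(1+R)H^0+\sum_j(\tilde m_j-1)\,n^0_j.\tag{10}$$

In the prioritized equilibrium, let $\tilde n_j(\omega)$ be the demand for $CP_j$ if he alone switches to the default with margin $\tilde m_j$. No throttling makes this deviation feasible. Since premia are nonnegative,
$$\tilde m_j\,\mathbb E\tilde n_j(\omega)\le\pi_j.\tag{11}$$
Applying Lemma 4 for each $\omega$ and averaging,
$$\tilde W-W\le H+\sum_j\Big[\mathbb E\frac{\tilde n_j(\omega)}{1-\tilde n_j(\omega)}-n_j\Big].\tag{12}$$

*Part 1.* Take $\tilde m_j=1$, and note that $n/(1-n)=n+h(n)$. Then (11), (12) and Lemma 3(b) give
$$\tilde W-W\le H+\tilde H+\sum_j(\pi_j-n_j)\le(2+R)H+\tilde H.$$
Adding (10) proves the bound.

*Part 2.* Here $\omega$ is deterministic. Take $\tilde m_j=1+\pi_j$. By (11), $\tilde n_j/(1-\tilde n_j)\le\pi_j$. Then (12) and Lemma 3(b) give $\tilde W-W\le(2+R)H$.

Lemma 3(b) also gives $\pi_j\le(1+R)\,n_j/(1-n_j)$. Hence
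$$n_j^0\,\pi_j\le(1+R)\,h(\max\{n_j^0,n_j\})\le(1+R)\big(h(n_j^0)+h(n_j)\big).$$
The last sum in (10) is thus at most $(1+R)(H^0+H)$. Adding the two estimates proves the bound. ∎

### G. Proof of Corollary 1

All constants in this proof depend only on $K$ and $L$.

*Equilibrium offers are bounded.* Margins lie in $I$, by Lemma 3. Suppose a best response uses a contract with $p>d_0+R$ and margin $m$. Let the CP switch to the default and cut his fee by $d_0$. His offer does not fall at any rank, so his demand does not fall. His new margin is $m+p-d_0>m+R\ge1$, so his profit strictly rises. This is a contradiction. Hence $p\le d_0+R$.

Call an action *admissible* if $m\in I$ and $p\le d_0+R$. The default with margin 1 is admissible. All entries of admissible offers are bounded in absolute value by a constant $\Gamma$.

*Demands are small.* Suppose all actions are admissible, and let $\varepsilon_{(K)}$ be the $K$-th largest shock among the rivals of $CP_j$. A bundle that contains $j$ omits one of the $K$ rivals with the largest shocks. If $\varepsilon_j+2\Gamma<\varepsilon_{(K)}$, replacing $j$ by that rival improves the bundle.

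Hence $X_j\le e^{2\Gamma}Y$, where $Y:=e^{-\varepsilon_{(K)}}$ is the $K$-th smallest of $M-1$ independent unit exponentials. So
$$n_j(\omega)\le e^{2\Gamma}\,\mathbb EY\le\frac{e^{2\Gamma}K}{M-K}=:\beta .$$
It follows that $H^0$, $H$ and $\tilde H$ are at most $Mh(\beta)=O(1/M)$. Theorem 2(1) now gives the welfare bound. Lemma 3(b) also gives, in every equilibrium,
$$\sum_j|\pi_j-n_j|=O(1/M).\tag{13}$$

*Pure equilibria.* We argue as in [11]. Fix contracts with $p\le d_0+R$, and rival margins in $I$. At a stationary point, $m+\alpha\ge-R$ and $n-D\le\beta n$. Since $y^2e^{-y}\le2\psi(y)$, we have $Q\le2(n-D)$. Lemma 3(c) gives
$$\pi''\le n-2D+RQ\le-n+2(1+R)\beta n,$$
which is negative for large $M$. Best responses are then unique and continuous, so a pure equilibrium in fees exists. If the CPs and their contracts are identical, a fixed point in the common margin gives a symmetric one. ∎

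### H. Proof of Theorem 3

Appendix G gives the symmetric neutral equilibrium.

Suppose all actions are admissible and at least $K$ shocks exceed $\Gamma$. Then the user fills all $K$ ranks, since a smaller bundle could be improved by adding one of those CPs. The probability that fewer than $K$ shocks exceed $\Gamma$ is exponentially small in $M$, also if one CP is left out. By Cauchy–Schwarz, this event contributes an exponentially small amount to each expectation below.

*Part 1.* A full bundle generates total premia $A^*$, so $A^0\to A^*$.

*Part 2.* Let $\bar\alpha:=A^*/K$, which is at most $R$. Fix the contract $(d_0-\eta,\bar\alpha)$ for all CPs. By Appendix G, there is a symmetric equilibrium in fees, with some margin $m_M\in I$. We show that no CP prefers the default.

Condition on $\varepsilon_{(K)}>\Gamma$. Then $CP_j$ is bought exactly when he is better than the rival with shock $\varepsilon_{(K)}$ as the last member of the bundle.

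- On the fast lane with margin $m$, he has $X_j=e^{m_M-m}\,Y$. His rank is uniformly random, so his expected premium is $\bar\alpha$.
- On the default lane with margin $m$, he is ranked last, because $\theta$ is strictly decreasing. His premium is zero, and $X_j=e^{m_M-m+\bar\alpha-\theta_K\eta}\,Y$.

We have $\mathbb EY\sim K/M$ and $\mathbb EY^2=O(M^{-2})$. Divide profits by $e^{m_M}\mathbb EY$. Uniformly in $m\in I$, the two profits converge to
$$(m+\bar\alpha)\,e^{-m}\qquad\text{and}\qquad m\,e^{-m+\bar\alpha-\theta_K\eta}.$$
The first has maximum $e^{\bar\alpha-1}$, attained at $1-\bar\alpha\in I$. The second has maximum $e^{\bar\alpha-1-\theta_K\eta}$. For large $M$ the fast lane is strictly better, which proves part 2.

In this equilibrium, $\Pi\to A^*-KC(d_0-\eta)$. Letting $\eta\to0$ shows that $\liminf_M\sup\Pi\ge A^*$.

*Part 3.* A subscription to $CP_j$ in rank $k$ with delay $d$ adds
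$$\theta_k(V-d)+\varepsilon_j-c+r\delta_k-C(d)\;\le\;\theta_k(V-d_0)+\varepsilon_j-c+r\delta_k$$
to the sum of all parties' payoffs. A full bundle therefore adds at most $\sum_k[\theta_k(V-d_0)-c+r\delta_k]$ plus the $K$ largest shocks. Full bundles in the symmetric neutral equilibrium attain this bound. So, uniformly over menus and equilibria,
$$W+\Pi+\sum_j\pi_j\le W^0+\sum_j\pi_j^0+o(1).$$
By (13), both sums of profits equal $K+o(1)$. Together with Corollary 1 and part 1, this gives
$$\Pi-o(1)\le W^0-W\le A^*+o(1).$$
Both claims follow from this and the lower bound on $\sup\Pi$. ∎

### I. Proof of Theorem 4

*Part 1.* With $K=1$, premia vanish. At a given positive margin, profit is strictly decreasing in $d+p$. Each CP therefore picks a contract with $d_j+p_j\le d_0$.

Let $w_j:=e^{V_j-d_j-S_j}$, $Z:=\sum_jw_j$ and $s_j:=w_j/Z$. Then $n_j=s_j(1-e^{-Z})$. The first-order condition is
$$\log w_j+\frac1{1-s_j\zeta(Z)}=V_j-d_j-p_j-c_j+r_j,\qquad\zeta(Z):=1-\frac Z{e^Z-1}.$$
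The function $\zeta$ is increasing, with values in $(0,1)$. The right side of the condition is at least its neutral value.

Suppose $Z<Z^0$. Some $j$ has $s_j\le s_j^0$, and hence $w_j<w_j^0$. For this $j$ the left side is strictly below its neutral value, which is a contradiction. So $Z\ge Z^0$. Since $W=\mathbb E(\log Z+\varepsilon_1)^+$, we get $W\ge W^0$.

*Part 2.* Let $\theta_2=1/2$, $d_0=9$, $(V_1,V_2,V_3)=(41,31,17)$, $(c_1,c_2,c_3)=(16,0,0)$ and $r_j=0$. Offer $CP_2$ the contract $(1,0)$. He takes it, since it raises his demand at every margin. Pure equilibria exist in both regimes, by Theorem 1. The bundle values net of costs are:

| Bundle | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| Neutral | 16 | 22 | 8 | 27 | 20 | 26 |
| Prioritized | 16 | 30 | 8 | 31 | 20 | 34 |

As $\sigma\to0$, margins stay positive and bounded, by Lemma 3. Pass to a subsequence along which they converge to a vector $m\ge0$ in each regime. Users' welfare then converges to $U$, the maximum over bundles of net value minus margins. The limit has two properties.

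First, if $m_j>0$, then $n_j\to1$ by Theorem 1(3). So some optimal bundle contains every CP with a positive margin. This bundle pays all the margins and is still optimal, so it must be the bundle of highest net value.

Second, for each $j$, some optimal bundle omits $j$. Otherwise $CP_j$ could raise his fee by a fixed small amount and keep a demand that tends to 1.

In the neutral market, the first property gives $m_3=0$ and $U^0=27-m_1-m_2$. Comparing with $\{2,3\}$ and $\{1,3\}$ gives $m_1\le1$ and $m_2\le7$. Hence $U^0\ge19$.

In the prioritized market, $m_1=0$ and $U=34-m_2-m_3$. The second property, applied to $j=2$ and $j=3$, gives
$$U=\max\{16,\,20-m_3\}=\max\{16,\,31-m_2\}.$$
If $U>16$, then $U=34-(31-U)-(20-U)$, so $U=17$. In either case $U^0-U\ge2$. ∎
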